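# Intersections of tree conditional independence models: a graphical rule, and the undecidability of DAG structure under positivity

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 62H22, 03D35

Keywords: Graphical Markov model; Conditional independence; Directed acyclic graph model; Tree conditional independence model; Lattice conditional independence model; Strictly positive distribution; Word problem.

## Abstract

Castelo and Siebes asked how tree conditional independence (TCI) models, given on subsets of the variables, can be combined to determine the DAG structure of their intersection. We give a polynomial-time rule that finds the only possible DAG up to Markov equivalence, and a combinatorial test for its correctness near independence. For two trees, the test is exact for all strictly positive distributions on finite state spaces.

The main result is that no general test exists. There is a constant $k$ such that it is undecidable whether the intersection of $k$ TCI models is a DAG model, for strictly positive distributions on finite state spaces of unrestricted size. The same holds for all finite-state distributions, and for all real-valued distributions. For finite-state distributions with zeros allowed, the question is already undecidable for the intersection of two DAG models.

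## 1 Introduction

A graphical Markov model summarizes many statements of conditional independence in one graph. When such statements come from several sources, one would like to merge them into a single graph without losing or adding any restriction.

Castelo and Siebes (2000) characterized by labeled trees the models that are both decomposable (DEC) and lattice conditional independence (LCI) models, and called them TCI models. Refining a remark of Andersson, Madigan, Perlman, and Triggs (1995), they observed that every directed acyclic graph (DAG) model is an intersection of TCI models. They closed by asking how to go back from the trees to the DAG.

Every conditional independence statement is a TCI model on the variables that it mentions. Their question therefore contains one raised by Verma and Pearl (1992, section 5): can a DAG model be recognized from a list of statements that generates it? Verma and Pearl noted that this needs only inferences of a special form, so it might be feasible even if general inference is not.

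General inference was proved undecidable by Li (2023) and by Kühne and Yashfe (2022), and Li (2024) showed that two DAGs suffice as premises. These results concern the implication of a statement, rather than the recognition of a model. Their proofs use variables that are functions of one another, which strict positivity excludes.

Under positivity, recognition meets a further obstacle. We show that it is decidable in a neighborhood of independence whose size does not depend on the state spaces. An undecidability proof therefore cannot use only small perturbations of a product distribution. It needs constraints that behave exactly like a DAG model near independence, and yet have other solutions far away.

We construct such constraints from two parts. The first uses Markov chains of three variables to turn a relation in a group into the vanishing of a weak dependence. The second is an *amplifier*, through which the vanishing of a weak dependence forces a stronger one to vanish. Both have exact, strictly positive realizations, and together they fit in a bounded number of trees.

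The paper is organized as follows. Section 2 fixes notation and quotes the results we use. Section 3 gives the combination rule and the test, and treats two trees. Section 4 proves the main result, theorem 4.1. Section 5 treats two DAG models when zeros are allowed, and section 6 discusses what remains open.

## 2 Background, terminology and notation

We follow Lauritzen (1996). The set $V$ consists of $n$ random variables, and $A\perp B\mid C$ always refers to disjoint subsets of $V$. A triple $(a,b,c)$ is a *Markov chain* if $a\perp c\mid b$. We often use contraction in the form

$$A\perp C\ \text{ and }\ A\perp B\mid C\quad\Longrightarrow\quad A\perp B\cup C. \tag{1}$$

For a DAG $G$ on $V$, let $fa(v)=pa(v)\cup\{v\}$, and let $\mathbf D(G)$ be the class of distributions that are Markov with respect to $G$. Two DAGs determine the same model iff they have the same skeleton and immoralities (Verma & Pearl, 1991). A statement that holds for all binary distributions in $\mathbf D(G)$ is a d-separation of $G$ (Meek, 1995). The LCI models are those of transitive DAGs (Andersson, Madigan, Perlman, & Triggs, 1997).

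**Definition 2.1.** *TCI model*
Let $T$ be a tree with root $\emptyset$ whose other vertices form a set $V(T)\subseteq V$, its *label set*. Suppose that a vertex $u$ has siblings. Its *defining statement* is $A\perp B\mid C$, where $A$ is the subtree at $u$, $B$ is the union of the subtrees at its siblings, and $C$ is the set of labels above $u$. The TCI model of $T$ consists of the distributions on $V$ that satisfy all defining statements. For a family $\mathcal T$ of trees, $\mathbf T(\mathcal T)$ is the intersection of their models.

Thus sibling subtrees are mutually independent given their meet path. This is the form of the tree Markov property that agrees with the moral transitive DAG of $T$. A statement "$A_1,\dots,A_m$ are mutually independent given $C$" is a TCI model: hang paths labeled by the $A_j$ below a path labeled by $C$.

We consider three classes of distributions. The state spaces are not fixed in advance.

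- $\mathcal P_+$ contains the strictly positive distributions on finite state spaces.
- $\mathcal P_{\rm fin}$ contains all distributions on finite state spaces.
- $\mathcal P_{\mathbb R}$ contains all distributions on standard Borel spaces, or equivalently of real-valued variables.

A model *is a DAG model on* $\mathcal P$ if it has the same members in $\mathcal P$ as some $\mathbf D(G)$.

**Theorem 2.1.** *Known results on groups*

(a) There is a finitely presented group in which the set of words equal to $1$ is not recursive (Novikov, 1955; Boone, 1959).

(b) There is a finitely presented group in which the set of words that are nontrivial in some finite quotient is recursively enumerable but not recursive (Slobodskoi, 1981; see Bridson & Wilton, 2015, theorem 2.1).

(c) In a finitely generated group of invertible real matrices, every nontrivial element is nontrivial in some finite quotient (Mal'cev, 1940).

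A matroid with rank function $\mathrm{rk}$ is *entropic* if there are discrete variables $X_e$ and $\lambda>0$ with $H(X_A)=\lambda\,\mathrm{rk}(A)$ for all $A$. The $X_e$ may then be chosen uniform on a common finite set (Matúš, 1999).

**Theorem 2.2.** *Kühne and Yashfe (2022, theorem 1.2)*
It is undecidable whether a matroid is entropic.

## 3 Combining TCI models graphically

**Definition 3.1.** *Surviving set*
A tree $T$ *splits* $S\subseteq V$ if $S\subseteq V(T)$ and $S$ lies on no single path from the root to a leaf. Let $\mathcal S(\mathcal T)$ be the family of nonempty sets split by no tree of $\mathcal T$. These sets *survive*. For a DAG $G$, let

$$\mathcal S(G)=\{S: v\in S\subseteq fa(v)\text{ for some }v\}.$$

Apart from singletons, $\mathcal S(G)$ is the support of the characteristic imset of Studený, Hemmecke, and Lindner (2010).

A tree splits $S$ iff one of its defining statements satisfies

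$$S\subseteq A\cup B\cup C,\qquad S\cap A\ne\emptyset,\qquad S\cap B\neq\emptyset. \tag{2}$$

To find the statement, take two incomparable members of $S$ whose meet is closest to the root. Every member of $S$ is comparable with that meet. The converse is immediate.

**Proposition 3.1.** *Let $|S|\ge2$ and $0<\theta<1$. Let $P_S$ be the law $2^{-n}(1+\theta\prod_{v\in S}x_v)$ on $\{\pm1\}^V$. Then $P_S\in\mathbf T(\mathcal T)$ iff $S\in\mathcal S(\mathcal T)$, and $P_S\in\mathbf D(G)$ iff $S\in\mathcal S(G)$.*

*Proof.* A margin that omits a member of $S$ is uniform. In a margin $A\cup B\cup C$ containing $S$, the density factorizes iff $S$ misses $A$ or $B$. Hence $P_S$ violates a statement exactly when (2) holds. Apply this to the defining statements of the trees, and to the statements that each vertex of $G$ is independent of its other predecessors given its parents. □

This gives the **combination rule**.

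1. Join $u$ and $v$ iff $\{u,v\}$ survives.
2. If $u$ and $v$ are non-adjacent with a common neighbor $c$, orient $u\to c\leftarrow v$ iff $\{u,v,c\}$ survives.

Suppose that $\mathbf T(\mathcal T)$ equals $\mathbf D(G)$ on one of our three classes. Proposition 3.1 gives $\mathcal S(\mathcal T)=\mathcal S(G)$, so the rule returns the skeleton and immoralities of $G$. A DAG with these features can be found in polynomial time if one exists (Dor & Tarsi, 1992). Verma and Pearl (1992, lemma 5.1) have a related observation for graphoid closure. It remains to decide whether the candidate is right.

**Definition 3.2.** *Matching family*
The family $\mathcal T$ *matches* $G$ if all its defining statements are d-separations of $G$, and $\mathcal S(\mathcal T)=\mathcal S(G)$.

For a fixed number $k$ of trees this can be checked in polynomial time. The first condition gives $\mathcal S(G)\subseteq\mathcal S(\mathcal T)$. Suppose that $S$ survives and is not in $\mathcal S(G)$. Keep its last vertex $v$ in a topological order, one member outside $fa(v)$, and one member outside $V(T)$ for each tree where there is one. The result is another such set, of size at most $k+2$.

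Call a distribution *weakly dependent* if it has a density $f$ with respect to a product probability measure, with $|f-1|\le 1/(20n3^n)$. For fixed finite state spaces, Evans (2020) compares models through their geometry at independence. The next result is uniform over all state spaces.

**Theorem 3.1.** *The following are equivalent.*

*(a) $\mathcal T$ matches $G$.*

*(b) $\mathbf T(\mathcal T)$ and $\mathbf D(G)$ contain the same weakly dependent distributions.*

*(c) They contain the same binary distributions in some neighborhood of the uniform one.*

*Proof.* Clearly (b) implies (c). Assume (c). Proposition 3.1 with small $\theta$ gives $\mathcal S(\mathcal T)=\mathcal S(G)$. A defining statement is a system of polynomial equations in the conditional probabilities of $G$. It holds on an open set, hence identically, so it is a d-separation. This proves (a).

Assume (a), so that $\mathbf D(G)\subseteq\mathbf T(\mathcal T)$. Let $f$ be a weakly dependent density in $\mathbf T(\mathcal T)$. A subscript $A$ will denote integration of the variables outside $A$. Put

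$$g=\prod_v f_{fa(v)}/f_{pa(v)},\qquad h=f-g.$$

Then $g\in\mathbf D(G)$, and both $f$ and $g$ are within $\tau=3^{-n}/5$ of $1$. Use the decomposition

$$h=\sum_S h^S,\qquad h^S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}h_A .$$

In the supremum norm, taking the $S$-component has norm at most $2^{|S|}$. The $S$-component of $h_A$ is $h^S$ if $S\subseteq A$, and zero otherwise. Also $h^\emptyset=0$.

If $S$ is split, choose a statement satisfying (2). We have $f_{ABC}f_C=f_{AC}f_{BC}$, and the same equation for $g$. Subtracting gives

$$\|h_{ABC}+h_C-h_{AC}-h_{BC}\|\le4\tau\|h\|.$$

If $S$ survives, choose $v$ with $v\in S\subseteq fa(v)$. Then $h_{fa(v)}g_{pa(v)}=g_{fa(v)}h_{pa(v)}$, so

$$\|h_{fa(v)}-h_{pa(v)}\|\le2\tau\|h\|.$$

In both cases the function on the left has $S$-component $h^S$. Therefore $\|h\|\le 4\tau3^n\|h\|=\frac45\|h\|$, and $f=g$. □

For few trees the test is valid far from independence too. The argument for nested margins below follows the approach of Evans (2015) to marginal log-linear parameters.

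**Theorem 3.2.** *Suppose that $\mathcal T$ has at most two trees, or that its label sets are nested. Then $\mathbf T(\mathcal T)=\mathbf D(G)$ on $\mathcal P_+$ iff $\mathcal T$ matches $G$.*

*Proof.* Necessity follows from theorem 3.1. For sufficiency, first let the label sets be $M_1\subseteq\dots\subseteq M_k$, and put $M_0=\emptyset$ and $M_{k+1}=V$. Let $p$ be a positive member of $\mathbf T(\mathcal T)$. Take components with respect to the uniform measure.

There is a positive $q\in\mathbf D(G)$ with $(\log q)^S=(\log p)^S$ for all $S\in\mathcal S(G)$. Choose its kernels in reverse topological order. The components of $\log q(x_v\mid x_{pa(v)})$ that contain $v$ may be prescribed freely, and kernels of earlier vertices do not affect them.

Put $R_j=\log(p_{M_j}/q_{M_j})$ and $R=R_{k+1}$. For each nonempty $S$ there is $j\ge1$ with $S\subseteq M_j$ and $R_j^S=0$. If $S$ survives, take $j=k+1$. Otherwise take a tree that splits $S$, and note that both margins factorize over its paths.

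Suppose that $R_{j+1}=\dots=R_{k+1}$. Then $R^S=0$ whenever $S\not\subseteq M_j$, so $R$ depends only on $x_{M_j}$. Marginalizing $p=qe^R$ gives $R_j=R$. By induction $R=R_0=0$.

Now take two arbitrary trees, and discard any that is a path. If $V$ is not a label set, it survives, so some $v$ has $fa(v)=V$. Every set containing $v$ then survives, and so $v$ occurs in no remaining tree. Neither model restricts the conditional law of $v$. Delete $v$ and repeat until the label sets are nested. □

## 4 Undecidability for a fixed number of TCI models

Throughout this section, $\Gamma$ is a group given by a finite presentation and $w$ is a word in its generators. "Bounded" means bounded by an absolute constant.

### 4.1 Three lemmas

**Lemma 4.1.** *One can compute a finite connected bipartite graph $F$, of degree at most an absolute constant $\Delta$, and a 6-cycle $(o,v_1,\dots,v_5,o)$ in $F$, with the following property. Filling all 4-cycles of $F$ gives a complex $F^\square$ with fundamental group $\Gamma$, in which the 6-cycle represents a conjugate of $w$.*

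*Proof.* Add a generator and a relator equating it to $w$. Let $B$ be a path with one vertex per generator and an extra end vertex $e$. Attach a 3-cycle at each vertex other than $e$. Every nonempty relator is represented by a closed edge path $e=b_0,b_1,\dots,b_m=e$ that avoids $e$ in between.

Triangulate $B\times[0,L]$, with $L$ large, using one diagonal per unit square. Draw the relator as

$$(b_0,l),(b_1,l),(b_1,l+1),(b_2,l+1),\dots,(b_m,l+m-1),$$

and return along $\{e\}\times[l,l+m-1]$. This is a simple cycle. Give different relators disjoint ranges of levels. Attach a disc to each cycle by adding a triangulated annulus and filling its new boundary with a zigzag triangulation. The result is a simplicial complex of bounded degree. Its fundamental group is $\Gamma$ by van Kampen's theorem.

Let $F$ have the simplices as vertices, and join each simplex to its faces of codimension one. The 4-cycles of $F$ are exactly those of the form vertex, edge, triangle, edge. Filling them subdivides each triangle into three quadrilaterals. The 3-cycle of the added generator becomes the required 6-cycle. □

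A *walk* is a sequence of vertices of $F$ in which consecutive terms are adjacent or equal. A *move* replaces a segment $(u,v,u')$ by another walk $(u,v',u')$. Two homotopic walks are related by moves, once enough repetitions of the last vertex have been appended to each. Indeed, $(u,u,v)\leftrightarrow(u,v,v)$ transports repetitions, $(u,u,u)\leftrightarrow(u,v,u)$ creates and removes backtracks, and the remaining moves cross squares. This is the discrete homotopy of Barcelo, Kramer, Laubenbacher, and Weaver (2001).

The next lemma uses the usual recursion for matching polynomials (Heilmann & Lieb, 1972).

**Lemma 4.2.** *Let the edges of a countable graph have weights $\theta(\alpha,\alpha')>0$, with sum at most $1/4$ at each vertex. There are random signs $x_\alpha$ whose law on each finite set $I$ of vertices is $2^{-|I|}\Phi_I>0$, where*

$$\Phi_I=\sum_{M}\ \prod_{\{\alpha,\alpha'\}\in M}\theta(\alpha,\alpha')\,x_\alpha x_{\alpha'}$$

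*and $M$ ranges over the sets of disjoint edges within $I$. Moreover:*

*(a) different components of the graph induced on $I$ are mutually independent;*

*(b) three signs form a Markov chain if the weight between the ends is the product of the other two weights, where non-edges have weight zero;*

*(c) multiplying all signs by independent signs of mean $\lambda$ multiplies the weights by $\lambda^2$.*

*Proof.* We have

$$\Phi_I=\Phi_{I\setminus\alpha}+\sum_{\alpha'\in I\setminus\alpha}\theta(\alpha,\alpha')x_\alpha x_{\alpha'}\Phi_{I\setminus\{\alpha,\alpha'\}}.$$

Induction gives $\Phi_I\ge\frac12\Phi_{I\setminus\alpha}>0$. Averaging over $x_\alpha$ gives $\Phi_{I\setminus\alpha}$, so the laws are normalized and consistent, and Kolmogorov's theorem applies. The polynomial factors over components, which gives (a). In (b) it equals $(1+\theta_{12}x_1x_2)(1+\theta_{23}x_2x_3)$. In (c) each moment of order $j$ is multiplied by $\lambda^j$. □

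The third lemma passes a dependence from $x$ to $b$, although $x$ and $b$ are independent given $z$.

**Lemma 4.3.** *Let $z$ be a uniform sign. Let the signs $x,b,b'$ be independent given $z$, with conditional means $\rho z,\eta z,\eta z$, where $0<\eta\le\rho/10$. One can generate a sign $c$ from $(x,b,b')$, by a strictly positive kernel with mean $x/2+\beta(b-b')$, so that $(z,x,c)$ and $(z,c,b)$ are Markov chains.*

*Proof.* Take

$$\beta=\frac{2\eta}{\rho}\cdot\frac{1-\rho^2/4}{1-\eta^2}\le\frac15 .$$

The mean has absolute value at most $9/10$, so the kernel is positive. Since $E[c\mid z,x]=x/2$, the first triple is a Markov chain. Next,

$$E[zc]=\rho/2,\qquad E[cb]=\rho\eta/2+\beta(1-\eta^2)=2\eta/\rho,$$

so $E[zb]=E[zc]E[cb]$. The law of $(z,c,b)$ is invariant under changing all signs. It therefore equals $\frac18(1+E[zc]\,zc)(1+E[cb]\,cb)$. □

### 4.2 The trees

The *core variables* are $s(v,i)$ for $v\in F$ and $i\in\mathbb Z_4$, and $p_m,q_m,r_m$ for $m=1,2,3$. There is also a *hub* variable $y$. Consider the closed walk of length eight

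$$\gamma=(\gamma_0,\dots,\gamma_8)=(o,o,o,v_1,\dots,v_5,o),$$

and put $a_j=s(\gamma_j,j)$ for $0\le j\le7$. These eight variables are distinct.

Color $F$ with a bounded number of colors, so that distinct vertices of one color are at distance at least five. Let $Z_{\kappa,i}$ be the set of the $s(v,i)$ with $v$ of color $\kappa$. At each $v$, number the walks $(u,v,u')$. We impose the following.

**(A)** The core variables are mutually independent given $y$.

**(B)** For each $\kappa$ and $i$, the pairs $\{s(v,i),s(v,i+2)\}$ with $v$ of color $\kappa$ are mutually independent.

**(C)** For each $\kappa$, $i$ and number $\nu$, take the walks $(u,v,u')$ numbered $\nu$ with $v$ of color $\kappa$. The triples $(s(u,i),s(v,i+1),s(u',i+2))$ are mutually independent Markov chains.

**(D)** For each $m$, we have $r_m\perp p_m$, and the following are Markov chains:

$$(a_7,a_0,p_m),\quad(a_0,p_m,q_m),\quad(a_0,q_m,r_m),\quad(r_m,a_7,p_m),\quad(r_m,a_j,a_{j+1})\ \ (0\le j\le6).$$

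Also, $r_1,r_2,r_3$ are mutually independent given $a_2$.

Each instance of (C) is one tree, with the middle variables below the root and the ends as leaves.

Fix the constants

$$\epsilon=\frac1{1600(\Delta+3)^2},\qquad \eta=\frac{\epsilon^5}{10},\qquad N\ge4/\eta^2\ \text{ odd}.$$

**Definition 4.1.** *Amplifier*
Let $Z$ and $X$ be disjoint sets of core variables. The amplifier for $(Z,X)$ has new variables $u_0,\dots,u_N$ and new *sinks* $c_1,\dots,c_N,d,d'$. Write $U=\{u_1,\dots,u_N\}$ and $u_{N+1}=u_1$, and set

$$pa(c_j)=X\cup\{u_j,u_{j+1}\},\qquad pa(d)=pa(d')=U\cup\{u_0,y\}.$$

All variables of the construction other than sinks are called *sources*. The amplifier imposes:

**(E1)** Given $Z$, each $u_j$ is independent of the set of all remaining sources.

**(E2)** Given its parents, each sink is independent of the set of all remaining variables.

**(E3)** $Z\perp c_j\mid X$ and $Z\perp u_j\mid c_j$, for $1\le j\le N$.

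**(E4)** $Z\perp d\mid U$, $\ Z\perp y\mid d$, $\ Z\perp d'\mid U$ and $Z\perp u_0\mid d'$.

We attach a separate amplifier to each of the pairs

$$(\{a_2\},\{r_1,r_2,r_3\}),\quad(Z_{\kappa,i},Z_{\kappa,i+2}),\quad(\{p_m\},\{a_0\}),\quad(\{q_m\},\{a_0\}),\quad(\{r_m\},\{a_0\}). \tag{3}$$

Every core variable lies in the first member of some pair.

Let $\mathcal T_w$ be the family of trees expressing (A)–(E4). Its size is bounded, and by repeating trees we make it a constant $k$. Let $G_w$ be the DAG whose only arrows go to the sinks from their parents. It has no directed path of length two, so it is transitive.

**Proposition 4.1.** *$\mathcal T_w$ matches $G_w$.*

*Proof.* In $\mathbf D(G_w)$ the sources are mutually independent. This gives (A)–(D) and (E1), and (E2) is a local Markov statement. In each amplifier, $Z$ is independent of $fa(c)$ for each of its sinks $c$, which gives (E3) and (E4). Hence $\mathbf D(G_w)\subseteq\mathbf T(\mathcal T_w)$ and $\mathcal S(G_w)\subseteq\mathcal S(\mathcal T_w)$.

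Let $S$ survive, with $|S|\ge2$. If it contains a sink $c$, then (E2) gives $S\subseteq fa(c)$, as required. Suppose that it contains no sink. If it contains some $u_j$, then (E1) gives $S\subseteq Z\cup\{u_j\}$, and (E3) or (E4) splits it. Otherwise (A) forces $S=\{s,y\}$ for a core variable $s$, and (E4) splits that. Both cases contradict survival. □

### 4.3 When the word is trivial

**Proposition 4.2.** *Suppose that a distribution in $\mathbf T(\mathcal T_w)$ satisfies $Z\perp X$ for a pair in (3). Then $Z\perp y$, and each $u_j$ of that amplifier is independent of the set of all other sources.*

*Proof.* Apply (1) repeatedly. For $j\ge1$, (E3) gives $Z\perp c_j$ and then $Z\perp u_j$. By (E1), $u_j$ is independent of the set of all other sources. Hence $Z\perp U$. Now (E4) gives in turn $Z\perp d$, $Z\perp y$, $Z\perp d'$ and $Z\perp u_0$. Finally apply (E1) to $u_0$. □

**Proposition 4.3.** *Let $P\in\mathbf T(\mathcal T_w)$. Suppose that $w=1$ in $\Gamma$, or that $P\in\mathcal P_{\rm fin}$ and $w$ is trivial in every finite quotient of $\Gamma$. Then $P\in\mathbf D(G_w)$.*

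*Proof.* Let $L_0^2(a)$ be the space of square integrable functions of $a$ with mean zero. Let $\Pi_{ab}:L_0^2(b)\to L_0^2(a)$ be conditional expectation. Then $\Pi_{ba}=\Pi_{ab}^*$, and $\Pi_{ab}=0$ iff $a\perp b$. A Markov chain $(a,b,c)$ satisfies $\Pi_{ac}=\Pi_{ab}\Pi_{bc}$.

For a walk $\sigma=(\sigma_0,\dots,\sigma_l)$, let $\Pi_i(\sigma)$ be the product of these operators along the variables $s(\sigma_j,i+j)$. By (C), moves do not change it. The constant walk of length four at $v$ gives $J_{v,i}J_{v,i}^*$, where $J_{v,i}=\Pi_{s(v,i)\,s(v,i+2)}$. Put

$$J=J_{o,0}=\Pi_{a_0a_2},\qquad t=JJ^*.$$

If $\sigma$ is a closed walk at $o$ of length divisible by four, transporting repetitions shows that $\Pi_0(\sigma)$ commutes with $t$.

*Step 1: $\Pi_0(\gamma)=t^2$.* We first prove

$$t\,(\Pi_0(\gamma)-t^2)=0. \tag{4}$$

If $w=1$, then $\gamma$ is null-homotopic, so $\Pi_0(\gamma)t^j=t^{j+2}$ for some $j\ge1$. Since $t$ is self-adjoint, $\ker t^j=\ker t$, and (4) follows.

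In the finite case, $t$ is invertible on its range. For a closed walk $\sigma$ at $o$ of length $4l$, let $R(\sigma)$ be the operator $\Pi_0(\sigma)t^{-l}$ on that range. It is unchanged by moves and by appending four repetitions. It is multiplicative, and it is the identity on constant walks. Thus $R$ is a finite-dimensional representation of $\Gamma$. Theorem 2.1(c) gives $R(\gamma)=I$, which is (4).

Since $\gamma$ begins with $(o,o,o)$, the range of $\Pi_0(\gamma)-t^2$ lies in the range of $J$. By (4) it also lies in $\ker t=\ker J^*$. These spaces are orthogonal, so the difference is zero.

*Step 2: $J=0$.* Fix $m$ and omit it from the notation. Put $\delta=\Pi_{a_0r}$. By (D), $\delta=\Pi_{a_0p}\Pi_{pq}\Pi_{qr}$ and

$$0=\Pi_{rp}=\Pi_{ra_7}\Pi_{a_7p}=\delta^*\,\Pi_{a_0a_1}\cdots\Pi_{a_6a_7}\Pi_{a_7a_0}\,\Pi_{a_0p}=\delta^*t^2\,\Pi_{a_0p}.$$

Multiplying by $\Pi_{pq}\Pi_{qr}$ gives $\delta^*t^2\delta=0$. Hence $t\delta=0$, so $J^*\delta=0$ and $\Pi_{ra_2}=\delta^*J=0$.

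Thus each $r_m$ is independent of $a_2$. The three are conditionally independent given $a_2$, so $a_2\perp\{r_1,r_2,r_3\}$. Proposition 4.2 gives $a_2\perp y$. Then (A) gives $a_2\perp a_0$, that is, $J=0$.

*Step 3: the sources are independent.* Given $v$ and $i$, walk from $v$ to $o$, stay there for at least five steps, and return by the same route, with total length divisible by four. The operator of this walk contains the factor $J$, so it vanishes. The walk is null-homotopic, so a power of $J_{v,i}J_{v,i}^*$ vanishes. Hence $J_{v,i}=0$.

By (B), $Z_{\kappa,i}\perp Z_{\kappa,i+2}$. By proposition 4.2, every $s(v,i)$ is independent of $y$. In particular, by (A), $a_0$ is independent of each of $p_m,q_m,r_m$. So proposition 4.2 applies to every pair in (3).

Each core variable is now independent of $y$, and (A) makes the core variables and $y$ mutually independent. Proposition 4.2 extends this to all sources. Together with (E2), this is the Markov property of $G_w$. □

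### 4.4 When the word is nontrivial

**Proposition 4.4.** *If $w\neq1$ in $\Gamma$, then $\mathbf T(\mathcal T_w)\setminus\mathbf D(G_w)$ has a member in $\mathcal P_{\mathbb R}$. If $w$ is nontrivial in a finite quotient, it has a member in $\mathcal P_+$.*

*Proof.* Take a quotient in which $w$ is nontrivial, finite if possible. Let $\tilde F$ be the graph of the corresponding regular cover of $F^\square$. Closed walks of length at most four lift to closed walks. Hence distinct lifts of a vertex are at distance at least five.

Let $\Omega$ be the set of lifts of $o$. For $\omega\in\Omega$, let $\omega=\omega_0,\dots,\omega_8$ be the lift of $\gamma$, and put $g(\omega)=\omega_8$. By regularity, the permutation $g$ has no fixed point. Coloring its orbits, we partition $\Omega$ into $\Omega_1,\Omega_2,\Omega_3$ with

$$g(\Omega_m)\cap\Omega_m=\emptyset. \tag{5}$$

Let $\omega^-$ be the lift of $v_5$ adjacent to $\omega$. The map $\omega\mapsto\omega^-$ is injective, and $\omega_7=g(\omega)^-$.

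*The core and the hub.* Every variable will be a vector of signs, an empty vector being constant. The variable $s(v,i)$ has a coordinate $(\tilde v,i)$ for each lift $\tilde v$ of $v$. The variables $p_m,q_m,r_m$ have coordinates $p_\omega,q_\omega,r_\omega$ for $\omega\in\Omega_m$. The nonzero weights are as follows.

| Coordinates | Weight |
|---|---|
| $(\tilde u,i)$ and $(\tilde v,i+1)$, at distance at most 1 in $\tilde F$ | $\epsilon$ |
| $(\tilde u,i)$ and $(\tilde v,i+2)$, at distance at most 2 in $\tilde F$ | $\epsilon^2$ |
| $(\omega,0)$ and $p_\omega$; $\ p_\omega$ and $q_\omega$; $\ q_\omega$ and $r_\omega$ | $\epsilon$ |
| $(\omega^-,3)$ and $p_\omega$; $\ (\omega,0)$ and $q_\omega$ | $\epsilon^2$ |
| $(\omega_j,j)$ and $r_\omega$, for $0\le j\le7$ | $\epsilon^{3+j}$ |

Each coordinate has at most $(\Delta+3)^2$ neighbors. We can therefore let $y=(h_\alpha)$ have the law of lemma 4.2 with 400 times these weights. Obtain each core coordinate by multiplying $h_\alpha$ by an independent sign of mean $1/20$. Then (A) holds, and the core has the law of lemma 4.2 with the weights in the table.

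No weight joins different pairs in an instance of (B), or different triples in an instance of (C). Within a triple of (C), each lift of the walk forms a separate component with weights $\epsilon,\epsilon,\epsilon^2$. Lemma 4.2 gives (B) and (C).

In each triple of (D) other than $(r_m,a_7,p_m)$, the components are isolated coordinates, single edges meeting the middle variable, and triangles as in lemma 4.2(b). In the remaining triple, $r_\omega$ is joined to $(g(\omega)^-,3)$ and $p_{\omega'}$ is joined to $(\omega'^-,3)$. By (5) these edges are disjoint. This gives both the Markov chain and $r_m\perp p_m$. The coordinates of $a_2,r_1,r_2,r_3$ form disjoint edges $\{(\omega,2),r_\omega\}$, which gives the last statement of (D).

*The amplifiers.* Take a pair $(Z,X)$ in (3). By the table, the only weights within $Z\cup X$ join each coordinate $z$ of $Z$ to its own partner $x$ in $X$. These weights are at least $\epsilon^5$. Let $h$ be the hub coordinate from which $z$ was obtained.

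Each new variable has one coordinate for each $z$, generated with fresh randomness as follows.

- The coordinate $u_j$ is $z$ times an independent sign, of mean $\eta$ for $j\ge1$ and of mean $1/20$ for $j=0$.
- The coordinate $c_j$ is given by lemma 4.3 from $(x,u_j,u_{j+1})$.
- Let $\mu$ be the majority of $u_1,\dots,u_N$. The coordinates $d$ and $d'$ are given by lemma 4.3 from $(\mu,h,u_0)$ and $(\mu,u_0,h)$.

For the last item, Chebyshev's inequality gives $P(\mu\ne z)\le1/(N\eta^2)\le1/4$. So $\mu$ has correlation at least $1/2$ with $z$, which is ten times that of $h$ and $u_0$. The three are independent given $z$, so the lemma applies.

Statements (E1) and (E2) hold by construction. The pairs $(z,x)$ are mutually independent, and independent of the unused coordinates of $X$. Hence (E3) follows coordinatewise from lemma 4.3.

The pairs $(z,h)$ are also mutually independent, since there are no weights within $Z$. For each coordinate,

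$$E[d\mid z,u_1,\dots,u_N]=E[d'\mid z,u_1,\dots,u_N]=\mu/2.$$

This gives $Z\perp d\mid U$ and $Z\perp d'\mid U$. Lemma 4.3 gives $Z\perp u_0\mid d'$ and $Z\perp y_Z\mid d$, where $y_Z$ lists the hub coordinates of $Z$. The pair $(Z,d)$ is generated from $y_Z$ and fresh randomness, so it is independent of $y$ given $y_Z$. Contraction gives $Z\perp y\mid d$, which completes (E4).

The distribution is not in $\mathbf D(G_w)$, because $a_0$ and $y$ are dependent. If the cover is finite, all state spaces are finite, and the law of $y$ and all kernels are strictly positive. □

### 4.5 The main theorem

**Theorem 4.1.** *There is a constant $k$ such that, for each of the classes $\mathcal P_+$, $\mathcal P_{\rm fin}$ and $\mathcal P_{\mathbb R}$, no algorithm decides whether the intersection of $k$ given TCI models is a DAG model on that class. This remains so when a transitive DAG matched by the trees is supplied. More precisely:*

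*(a) On $\mathcal P_+$, and on $\mathcal P_{\rm fin}$, $\mathbf T(\mathcal T_w)$ is a DAG model iff $w$ is trivial in every finite quotient of $\Gamma$.*

*(b) On $\mathcal P_{\mathbb R}$, $\mathbf T(\mathcal T_w)$ is a DAG model iff $w=1$ in $\Gamma$.*

*Proof.* By propositions 3.1 and 4.1, the intersection contains $\mathbf D(G_w)$ and can equal no other DAG model. Propositions 4.3 and 4.4 then give (a) and (b). The construction is effective, so theorem 2.1 gives undecidability. □

**Corollary 4.1.** *On $\mathcal P_+$ and on $\mathcal P_{\rm fin}$, the families of $k$ trees whose intersection is a DAG model are not recursively enumerable. Hence no sound and effective system of rules certifies all of them.*

*Proof.* By theorem 2.1(b), the words trivial in all finite quotients are not recursively enumerable. Apply theorem 4.1(a). □

**Corollary 4.2.** *Some intersection of $k$ TCI models is an LCI model on all finite state spaces, but is not a DAG model for real-valued variables.*

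*Proof.* The group $\langle a,b\mid a^{-1}b^2a=b^3\rangle$ is not residually finite (Baumslag & Solitar, 1962). Choose $w\ne1$ that is trivial in all its finite quotients. □

**Corollary 4.3.** *On $\mathcal P_+$ and on $\mathcal P_{\rm fin}$, it is also undecidable whether the intersection of $k$ TCI models is an LCI model, and whether it is a chain graph model in the sense of Frydenberg (1990).*

*Proof.* The model $\mathbf D(G_w)$ belongs to both classes. It suffices to show that if $\mathbf T(\mathcal T_w)$ is a chain graph model, then its positive members lie in $\mathbf D(G_w)$.

On a fixed finite state space, the chain graph factorization presents these members as the image of a Euclidean space under a real analytic map. This map sends zero to the uniform distribution. By theorem 3.1, the polynomial equations of $\mathbf D(G_w)$ hold near zero. They therefore hold everywhere. □

## 5 The intersection of two DAG models

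If zeros are allowed, and the inputs may be arbitrary DAGs, two inputs suffice. The proof adapts two devices of Li (2024): a chain of one-time pads that compares entropies, and the use of sufficient statistics to impose functional dependencies. The additional point is to arrange that every solution other than mutual independence represents a given matroid.

Write $\xi\le\zeta$ if $\xi$ is almost surely a function of $\zeta$. A *system* on variables $\xi_i$ consists of two sets $I_1,I_2$, each required to be mutually independent, and of requirements $\xi_i\le\xi_A$ with $i\notin A$. We ask that every $i$ be the target of at least one requirement.

**Lemma 5.1.** *It is undecidable whether a system has a finite-state solution in which some variable is not constant.*

*Proof.* Take a matroid on a set $E$, with a basis $B$. We may assume that it has positive rank and no loops. Introduce variables $X_e,Y_e$ for $e\in E$, and a variable $Q$. Let $W_1,\dots,W_m$ list first all the $Y_e$, and then the $X_b$ with $b\in B$. Add variables $M_2,\dots,M_m$.

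Take $I_1=\{Q\}\cup\{X_b:b\in B\}$ and $I_2=\{W_1,M_2,\dots,M_m\}$. Require that

- $X_e\le X_{C\setminus e}$ for every circuit $C$ and $e\in C$;
- $X_e\le(Y_e,Q)$ for every $e$, and $Q\le(X_E,Y_E)$;
- each of $W_{i-1},W_i,M_i$ is a function of the other two.

In a solution, $W_{i-1}$ is independent of $M_i$, so $H(W_{i-1})\le H(W_i)$. Also $X_e\le X_B$ is independent of $Q$, so $H(X_e)\le H(Y_e)$. Hence

$$H(X_e)\le H(Y_e)\le H(X_b)\qquad(e\in E,\ b\in B).$$

The $X_b$ thus have a common entropy $\lambda$. If $\lambda=0$, every variable is constant. Suppose that $\lambda>0$. Every basis determines $X_B$, so its variables are independent, each with entropy $\lambda$. With the circuit requirements, this gives $H(X_A)=\lambda\,\mathrm{rk}(A)$.

Conversely, represent an entropic matroid by variables $X_e$ uniform on a finite cyclic group. Take independent uniform $Y_e$, independent of $X_E$, and put $Q=(X_e-Y_e)_e$ and $M_i=W_i-W_{i-1}$. This is a solution. Theorem 2.2 completes the proof. □

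**Theorem 5.1.** *It is undecidable whether the intersection of two DAG models is a DAG model on $\mathcal P_{\rm fin}$. It is also undecidable whether it is the model of mutual independence on $\mathcal P_{\rm fin}$.*

*Proof.* Given a system, create for each $i$ a head $h_i$, a tail $t_i$, and one inner vertex for each requirement with target $i$.

In $G_1$, these vertices form a directed path $K_i$ from $h_i$ to $t_i$. Order the heads with those of $I_1$ first. These have no parents, and every other head has all earlier heads as parents.

In $G_2$, join the tails in the same way using $I_2$. The only parent of $h_i$ is $t_i$. The inner vertex of a requirement $\xi_i\le\xi_A$ has the tails $t_A$ as parents.

The skeletons have no common edge. By proposition 3.1, the intersection can be a DAG model only if it is mutual independence. A nonconstant solution of the system gives a dependent member of the intersection: set every variable of $K_i$ equal to $\xi_i$.

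Conversely, take a finite-state distribution in the intersection. Define $\xi_i$ to be the conditional law of $h_i$ given $t_i$. By $G_2$, this is also the conditional law of $h_i$ given all other variables.

Let $v$ be an inner vertex of $K_i$, with parents $t_A$ in $G_2$. By $G_1$ we have $h_i\perp t_i\mid v$, so $\xi_i\le v$. A common function of two conditionally independent variables is a function of the conditioning variables. Thus $v\perp t_i\mid t_A$, which holds in $G_2$, gives $\xi_i\le t_A$. Then $t_i\perp t_A\mid h_i$, which holds in $G_1$, gives $\xi_i\le h_i$. As $\xi_i$ is a function of both its head and its tail, both independence requirements hold.

Given $\xi_i$, the head $h_i$ is independent of $V\setminus K_i$. Given $h_i$, so is the rest of $K_i$. Hence

$$K_i\ \text{ is independent of }\ V\setminus K_i\ \text{ given }\ \xi_i. \tag{6}$$

By (6), in $\xi_i\le t_A$ we may replace each $t_a$ by $\xi_a$, one at a time. So the $\xi_i$ solve the system.

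Suppose that they are all constant. Then the paths are mutually independent by (6), and each head is independent of the set of all other variables. Each inner vertex is independent of its parents in $G_2$, which lie on other paths. Being a sink of $G_2$, it too is independent of the set of all other variables. The distribution is therefore a product.

Thus the intersection is mutual independence iff the system has only constant solutions, and lemma 5.1 applies. □

## 6 Discussion

The question of Castelo and Siebes has two parts. Finding the DAG is easy, because it is determined by which pairs and triples the trees split. Verifying it is a combinatorial matter near independence, and for two trees under positivity. For a sufficiently large fixed number of trees it is undecidable, with or without positivity. In particular, the special form of the inferences identified by Verma and Pearl (1992) does not make them decidable under probabilistic semantics.

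It is essential that the state spaces are unrestricted. For prescribed finite state spaces the question is a first-order sentence over the real numbers, and is decidable.

The constant $k$ in theorem 4.1 is very large, and we have not tried to reduce it. On $\mathcal P_+$ its least value is at least three, by theorem 3.2. Theorem 5.1 depends on zeros, since under positivity every $\xi_i$ in its proof is constant. We leave open whether recognition for two DAG models is decidable on $\mathcal P_+$, and whether one can decide on $\mathcal P_+$ that an intersection of TCI models is again a TCI model.
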